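# Proving Full-Expressiveness without Stability Estimates

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of the full-expressiveness theorem of Ma, Wang, Duan, Cheng and Deng: the mechanisms expressed by their method, TEDI, achieve the same supremum of designer utility as all truthful mechanisms. The original argument approximates pricing rules uniformly and carries the error through several stability estimates. We instead build the network directly from the utilities that a truthful mechanism gives to finitely many types. One chain of inequalities shows that the players' choices converge, and Fatou's lemma completes the proof.

The argument uses none of the original lemmas, and it avoids a continuity requirement that optimal pricing rules can violate. The same construction gives brief proofs of the accompanying equivalence and universal approximation theorems. One further step removes the assumption on the prior when outcome spaces are full-dimensional.

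## 1 Introduction

Differentiable economics searches for good mechanisms within families of neural networks [2, 3, 4]. Ideally, such a family contains only truthful mechanisms, and the designer loses nothing by restricting attention to it. Ma et al. [1] propose TEDI, in which each player chooses from a continuum of outcomes priced by a partially convex network. Their full-expressiveness theorem states that this restriction costs nothing.

However, their proof rests on eight other results:

- an equivalence theorem and a normalization lemma;
- a universal approximation theorem, derived from Kim and Kim [5], and a proposition applying it to menus;
- two estimates for convex conjugates;
- two lemmas transferring errors from menus to direct mechanisms and then to expected utility.

The proof also asks for uniform approximation of pricing rules, which is not always possible.

**Example 1.1 (Discontinuous Prices).** *A seller offers a digital good to two players. Let $t_2$ be uniform on $[0,1]$. Given $t_2$, let $t_1$ be uniform on $[0,\frac12]$ if $t_2\le\frac12$, and uniform on $[0,1]$ otherwise. This prior has a density. The revenue-optimal posted price for player 1 is $\frac14$ in the first case and $\frac12$ in the second. Her pricing rule therefore jumps from $x_1/4$ to $x_1/2$, and every continuous function is at uniform distance at least $\frac18$ from it.*

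Thus the proposition on uniform approximation of menus in [1] needs continuity in the other players' types as an extra hypothesis. The theorem itself is true without that hypothesis. The example suggests approximating only almost everywhere, and doing so also makes the proof much shorter.

### 1.1 Our Contributions

Our main contribution is a proof of full-expressiveness (Theorem 3.2) in the general model of the appendix of [1]. It consists of the construction in Section 3.1 and the two short arguments in Appendices B.1 and B.2. Beyond basic measure theory, it uses only the universality of ordinary neural networks and the almost-everywhere differentiability of convex functions.

The main proof does not depend on any of our other results. We reprove the equivalence theorem (Theorem 2.4) and the universal approximation theorem (Theorem 3.3) of [1]. We also extend full-expressiveness to arbitrary priors (Theorem 3.4), which covers the Bernoulli valuations used in the experiments of [1]. Related works, and the origins of the ideas we use, are discussed in Appendix A.

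## 2 Preliminary

There are $n$ players. Player $i$ has a type space $\mathcal T_i$ and an outcome space $\mathcal X_i\ni 0$, both compact convex subsets of $\mathbb R^{d_i}$. Her utility from outcome $x_i$ and payment $p_i$ is
$$\langle t_i,x_i\rangle+c_i(x_i)-p_i,$$
where $c_i$ is continuous and $c_i(0)=0$. Write $\mathcal T=\prod_i\mathcal T_i$ and $\mathcal X=\prod_i\mathcal X_i$. The type profile $t=(t_i,t_{-i})$ is drawn from a possibly correlated prior $\mathcal F$. The designer has a continuous utility $u_0(x,p;t)$ on $\mathcal X\times\mathbb R^n\times\mathcal T$. Both continuity conditions are also used in [1]. The auction model in the body of [1] is the case $\mathcal X_i=\mathcal T_i=[0,1]^m$ and $c_i=0$.

**Definition 2.1 (Truthful Direct Mechanisms).** A direct mechanism is a map $M=(x,p):\mathcal T\to\mathcal X\times\mathbb R^n$. It is *truthful* if, whatever the others report, an honest report maximizes each player's utility (IC) and makes it nonnegative (IR). Put
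$$\mathrm{EU}(M)=\mathbb E_{t\sim\mathcal F}\,[u_0(x(t),p(t);t)],$$
and let $\mathrm{SEU}$ be the supremum of $\mathrm{EU}$ over truthful mechanisms. Direct mechanisms are understood to be Borel whenever expectations are taken.

**Definition 2.2 (Menu Mechanisms).** A menu mechanism consists of pricing rules $\pi_i:\mathcal X_i\times\mathcal T_{-i}\to\mathbb R$. A direct mechanism is *equivalent* to it if, for all $i$ and $t$,
$$x_i(t)\in\arg\max_{z\in\mathcal X_i}\,[\langle t_i,z\rangle+c_i(z)-\pi_i(z,t_{-i})],\qquad p_i(t)=\pi_i(x_i(t),t_{-i}).$$
Its expected utility is the supremum of $\mathrm{EU}$ over equivalent direct mechanisms. It satisfies *partial convexity* if each $\pi_i(\cdot,t_{-i})-c_i$ is convex, and *no-buy-no-pay* if each $\pi_i(0,t_{-i})\le0$.

**Definition 2.3 (TEDI).** A *Partial GroupMax Network* $f(z,y)$ applies affine layers to $z$, alternating with maxima over groups of coordinates. The coefficients are outputs of ordinary neural networks with input $y$. Weights on hidden units are positive, and each layer may also depend linearly on $z$. The class $\mathcal M^{\rm tedi}$ consists of the menu mechanisms
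$$\pi_i(z,y)=c_i(z)+f_i(z,y)-f_i(0,y),\tag{1}$$
with one such network $f_i$ for each player.

Under (1), player $i$ maximizes the concave function $\langle t_i,z\rangle-f_i(z,t_{-i})$. A Borel choice of maximizer exists: the least-norm maximizer is the pointwise limit, as $\lambda\downarrow0$, of the continuous choices obtained by subtracting $\lambda|z|^2$ from the objective.

The full-expressiveness theorem of [1] makes two assumptions.

**Assumption 1.** The utility $u_0$ is nondecreasing in each payment.

**Assumption 2.** The prior $\mathcal F$ is absolutely continuous with respect to Lebesgue measure.

A vector $x$ is a *subgradient* of $U:S\to\mathbb R$ at $t$ if $U(s)\ge U(t)+\langle s-t,x\rangle$ for all $s\in S$. We use two standard facts.

- **(F1)** One-hidden-layer networks with a continuous nonpolynomial activation, such as leaky ReLU, uniformly approximate every continuous function on a compact subset $Y$ of Euclidean space [6]. Hence, by Lusin's theorem, they approximate every Borel function $Y\to\mathbb R$ in measure, for any finite Borel measure on $Y$ (compare [7]).
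- **(F2)** A real-valued convex function on a convex set $S\subseteq\mathbb R^d$ has exactly one subgradient at Lebesgue-almost every point of $S$ [8, Theorems 25.1 and 25.5].

Finally, fix $R$ so that all $\mathcal X_i$ and $\mathcal T_i$ lie in the open ball of radius $R$ about the origin. Let $P=R^2+\max_i\|c_i\|_\infty$, and let $B$ be the maximum of $|u_0|$ on $\mathcal X\times[-P,P]^n\times\mathcal T$.

### 2.1 Characterization Results

For a direct mechanism $(x,p)$, the utility of honest reporting is
$$U_i(t)=\langle t_i,x_i(t)\rangle+c_i(x_i(t))-p_i(t).$$
A player of type $s$ who reports $t_i$ receives $U_i(t)+\langle s-t_i,x_i(t)\rangle$. Therefore truthfulness says exactly that, for all $i$ and $t$,
$$U_i(t)\ge0\quad\text{and}\quad x_i(t)\text{ is a subgradient of }U_i(\cdot,t_{-i})\text{ at }t_i.\tag{2}$$
In that case $U_i(\cdot,t_{-i})$ is a maximum of affine functions with slopes in $\mathcal X_i$, so it is convex and Lipschitz. This observation goes back to Rochet [9]. It also yields the equivalence theorem of [1]. All proofs are in Appendix B.

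**Theorem 2.4 (Equivalence).** *Every truthful direct mechanism is equivalent to a menu mechanism with partial convexity and no-buy-no-pay. Every direct mechanism equivalent to such a menu mechanism is truthful.*

## 3 Design of the Approximating Networks

The construction has to meet two challenges.

**Challenge 1: Discontinuous Dependence on Other Players.** Prices may be merely measurable in $t_{-i}$, and their approximations must remain partially convex. We keep all slopes of the network constant, so that only finitely many scalar intercepts have to be approximated.

**Challenge 2: Discontinuous Choices.** A small change in prices can cause a large change in a player's choice. We show that every limit of her choices is a subgradient of her original utility, which determines that limit almost everywhere.

### 3.1 Parameterization

Fix a player $i$ and put $Y=\mathcal T_{-i}$. The construction takes three inputs:

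- a nonempty set $S\subseteq\{s\in\mathbb R^{d_i}:|s|\le R\}$;
- a function $U:S\times Y\to[0,\infty)$, continuous in $s$ and Borel in $y$;
- a finite Borel measure $\nu$ on $Y$.

For the main theorem these are $\mathcal T_i$, $U_i$ and Lebesgue measure. If $n=1$, then $Y$ is a single point of unit mass.

Take a dense sequence $s_1,s_2,\ldots$ in $S$. For each $k$, use (F1) to choose ordinary networks $b^k_1,\ldots,b^k_k$ such that, outside a set of $\nu$-measure at most $2^{-k}$,
$$|b^k_j(y)-U(s_j,y)|\le 1/k\qquad\text{for all }j\le k.\tag{3}$$
Define
$$f^k(z,y)=\max_{j\le k}\,\big[\langle s_j,z\rangle-b^k_j(y)\big].\tag{4}$$
This is a Partial GroupMax Network with one hidden layer, one group, output weight $1$ and no residual term. Let $\pi^k$ be its pricing rule (1). Since $f^k$ is $R$-Lipschitz in $z$, we have $|\pi^k|\le P$ everywhere, even where (3) fails.

### 3.2 Inference

Our only lemma describes what a player chooses and pays under these rules.

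**Lemma 3.1 (Convergence of Choices).** *The following holds for $\nu$-almost every $y$. Suppose $x\in\mathcal X_i$ is the unique subgradient of $U(\cdot,y)$ at $t\in S$. Then any optimal choices $z^k$ of type $t$ under $\pi^k(\cdot,y)$ satisfy*
$$z^k\to x,\qquad \liminf_k\pi^k(z^k,y)\ge\langle t,x\rangle+c_i(x)-U(t,y).$$

### 3.3 Theoretical Justifications

For $U=U_i$, the lemma says that a player's choice tends to her original outcome, and that in the limit she pays at least her original payment. Taking expectations gives the main theorem.

**Theorem 3.2 (Full-Expressiveness).** *Under Assumptions 1 and 2,*
$$\sup_{M\in\mathcal M^{\rm tedi}}\mathrm{EU}(M)=\mathrm{SEU}.$$

Networks of the form (4) also suffice for the universal approximation theorem of [1].

**Theorem 3.3 (Universal Approximation).** *Let $X$ and $Y$ be compact subsets of Euclidean spaces, with $X$ convex. Partial GroupMax Networks form a uniformly dense subset of the continuous functions on $X\times Y$ that are convex in the first argument.*

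Assumption 2 serves only to make subgradients unique almost surely. A small perturbation of the mechanism can achieve this instead.

**Theorem 3.4 (Arbitrary Priors).** *If every $\mathcal X_i$ has nonempty interior, then Theorem 3.2 holds without Assumption 2.*

## 4 Conclusions and Future Works

Full-expressiveness of TEDI follows from one explicit network, whose slopes are types and whose intercepts approximate the negatives of their utilities. No distance between mechanisms is needed. Like the theorem in [1], our result is qualitative: it neither bounds the network size nor guarantees that training finds the network. A natural next question is which priors admit near-optimal networks of polynomial size.

## A Related Works

**Characterization of Truthful Mechanisms.** The menu description of truthfulness is due to Hammond [10], and its convex form to Rochet [9]. The conjugate of the utility function is the canonical price of Hart and Reny [11], studied further by Hart and Nisan [12]. Ma et al. [1] use this price to prove Theorem 2.4, and Appendix B.3 only shortens their verification. Network (4) is a finite approximation of the same price.

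**Limits of Mechanisms.** Convergence of subgradients along convergent sequences of convex functions is classical [8, Theorem 24.5], and Lemma 3.1 is a variant of that principle. Ekeland and Moreno [14] study finite approximations of screening problems. The closest arguments to ours are those of Hart and Nisan [13] and Nehzati [15]. The former combine limits of buyer utilities with Fatou's lemma to prove that optimal mechanisms exist. The latter approximates generalized convex functions and their gradients by finite maxima, with an application to auctions. Both treat a single buyer. Our addition is a direct passage from measurable multi-player utilities to network prices, for a general designer objective.

**Representation of Convex Functions.** GroupMax networks were introduced by Warin [16]. Kim and Kim [5] prove universality of parameterized max-affine functions through approximate continuous selections of subgradients. Constant slopes make those selections unnecessary.

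**Strict Truthfulness.** Theorem 3.4 uses the known idea of making incentives strict at small cost. Fiat et al. [17] relate strong truthfulness to scoring rules, and Escudé and Sinander [18] obtain strictness by small perturbations in one-dimensional settings. We also use the "keep-the-menu" extension described in [12] and the envelope argument of Danskin [19].

## B Omitted Proofs

### B.1 Proof of Lemma 3.1

By the Borel–Cantelli lemma, almost every $y$ satisfies (3) for all large $k$. Fix such a $y$ and omit it from the notation. For large $k$ and every $j\le k$,
$$U(t)-\tfrac1k\;\le\;\langle t,x\rangle-f^k(x)\;\le\;\langle t,z^k\rangle-f^k(z^k)\;\le\;U(s_j)-\langle s_j-t,z^k\rangle+\tfrac1k.\tag{5}$$
The first inequality holds because $x$ is a subgradient at $t$, so that $\langle s,x\rangle-U(s)\le\langle t,x\rangle-U(t)$ for all $s\in S$. The second is the optimality of $z^k$. The third keeps only the $j$-th term of the maximum (4).

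Let $z$ be a limit point of $(z^k)$. The two ends of (5) give $U(s_j)\ge U(t)+\langle s_j-t,z\rangle$ for every $j$. By density and continuity, $z$ is a subgradient at $t$, so $z=x$. Since $\mathcal X_i$ is compact, $z^k\to x$.

Finally, $U\ge0$ gives $f^k(0)\le1/k$ for large $k$. Hence, for $j\le k$,
$$\pi^k(z^k)\ge c_i(z^k)+\langle s_j,z^k\rangle-U(s_j)-\tfrac2k.$$
Let $k\to\infty$, and then let $s_j$ approach $t$. ∎

### B.2 Proof of Theorem 3.2

In a TEDI mechanism, a player's report does not affect her own menu, an honest report selects her best entry, and the entry $0$ gives her utility $0$. Every TEDI mechanism is therefore truthful, so the supremum is at most $\mathrm{SEU}$.

Conversely, let $M=(x,p)$ be truthful. For each player, apply Section 3.1 with $S=\mathcal T_i$, $U=U_i$ and Lebesgue measure. Let $M^k=(x^k,p^k)$ be any Borel direct mechanism equivalent to the resulting $k$-th TEDI mechanism. By (2), (F2) and Lemma 3.1, for almost every $t_{-i}$ and then almost every $t_i$,
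$$x_i^k(t)\to x_i(t),\qquad\liminf_k p_i^k(t)\ge p_i(t).\tag{6}$$
The set of profiles where (6) fails is Borel. It is Lebesgue-null by Fubini's theorem, and hence $\mathcal F$-null by Assumption 2.

Write $\wedge$ for the coordinatewise minimum. By Assumption 1 and continuity, $\mathcal F$-almost surely,
$$u_0(x^k(t),p^k(t);t)\;\ge\;u_0(x^k(t),p^k(t)\wedge p(t);t)\;\longrightarrow\;u_0(x(t),p(t);t).\tag{7}$$
The left side is at least $-B$, because $|p^k_i|\le P$. Fatou's lemma gives $\liminf_k\mathrm{EU}(M^k)\ge\mathrm{EU}(M)$. ∎

### B.3 Proof of Theorem 2.4

Given a truthful mechanism, put $\pi_i=c_i+f_i$, where
$$f_i(z,y)=\sup_{s\in\mathcal T_i}\,[\langle s,z\rangle-U_i(s,y)].$$
This function is convex in $z$. Since $U_i\ge0$, it is finite and $f_i(0,y)\le0$. Taking $s=t_i$ shows that
$$\langle t_i,z\rangle-f_i(z,t_{-i})\le U_i(t)\qquad\text{for all }z.$$
Equality holds at $z=x_i(t)$, since by (2) the supremum is then attained at $s=t_i$. Thus $x_i(t)$ is an optimal choice, and its price is $p_i(t)$.

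Conversely, in a menu mechanism a misreport can only select another entry of the same menu, which gives IC. The entry $0$ has utility $-\pi_i(0,t_{-i})\ge0$, which gives IR. ∎

### B.4 Proof of Theorem 3.3

Every network is continuous. It is convex in $z$ because maxima, positive combinations and the addition of affine functions preserve convexity.

Now let $f$ be continuous on $X\times Y$ and convex in $z\in X\subseteq\mathbb R^d$. The function
$$U(s,y)=\max_{z\in X}\,[\langle s,z\rangle-f(z,y)]$$
is continuous on $\mathbb R^d\times Y$. Take $(s_j)$ dense in $\mathbb R^d$. A closed proper convex function equals its biconjugate [8, Theorem 12.2]. Applied to $f(\cdot,y)$, extended by $+\infty$ outside $X$, this shows that the continuous functions
$$\max_{j\le k}\,[\langle s_j,z\rangle-U(s_j,y)]$$
increase pointwise to $f$ on $X\times Y$. By Dini's theorem, one of them is uniformly within $\varepsilon/2$ of $f$. Use (F1) to replace each $U(s_j,\cdot)$ in it by a network uniformly within $\varepsilon/2$. The result has the form (4) and is within $\varepsilon$ of $f$. ∎

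### B.5 Proof of Theorem 3.4

Fix a truthful mechanism $M=(x,p)$ and $\varepsilon>0$. By Lusin's theorem, there is a compact set $K\subseteq\mathcal T$ with $\mathcal F(K)\ge1-\varepsilon$ such that the restriction of $M$ to $K$ is continuous.

**Making incentives strict.** Choose interior points $a_i\in\mathcal X_i$ and $\rho>0$ with $a_i+\rho\mathcal T_i\subseteq\mathcal X_i$ for all $i$. Write $q_i=p_i-c_i(x_i)$. For $0<\eta<1$, define
$$x_i^\eta(t)=(1-\eta)x_i(t)+\eta(a_i+\rho t_i),\qquad q_i^\eta(t)=(1-\eta)q_i(t)+\eta\big(\tfrac\rho2|t_i|^2-R^2\big),$$
and $p_i^\eta=q_i^\eta+c_i(x_i^\eta)$. In this mechanism, type $t_i$ reporting $r$ receives $1-\eta$ times her utility from that report in $M$, plus
$$\eta\big(R^2+\langle t_i,a_i\rangle+\tfrac\rho2|t_i|^2-\tfrac\rho2|t_i-r|^2\big).$$
Hence honesty is her unique best report, and it gives her strictly positive utility.

**Making subgradients unique.** Fix $i$. For $y\in\mathcal T_{-i}$ and $|s|\le R$, define a compact menu and its value by
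$$A(y)=\{(0,0)\}\cup\{(x_i^\eta(r,y),q_i^\eta(r,y)):(r,y)\in K\},\qquad V(s,y)=\max_{(z,q)\in A(y)}[\langle s,z\rangle-q].$$
The function $V$ is nonnegative and Lipschitz in $s$. It is Borel in $y$, because for $\alpha>0$ the set $\{y:V(s,y)\ge\alpha\}$ is the projection of a compact subset of $K$.

Let $t=(t_i,y)\in K$. By strictness, $(x_i^\eta(t),q_i^\eta(t))$ is the only maximizing pair at $s=t_i$. In particular, $x_i^\eta(t)$ is a subgradient of $V(\cdot,y)$ there. Let $z$ be any subgradient there, and put $v=z-x_i^\eta(t)$. For small $h>0$, take a maximizing pair $(z_h,q_h)$ at $s=t_i+hv$. Then
$$h\langle v,z\rangle\le V(t_i+hv,y)-V(t_i,y)\le h\langle v,z_h\rangle.$$
As $h\downarrow0$, every limit point of $(z_h,q_h)$ is a maximizing pair at $t_i$, so $z_h\to x_i^\eta(t)$. It follows that $|v|^2\le0$. Thus the subgradient is unique.

**Passing to the limit.** For each player, apply Lemma 3.1 with $S$ the closed ball of radius $R$, with $U=V$, and with $\nu$ the marginal of $\mathcal F$ on $\mathcal T_{-i}$. This gives (6), with $(x^\eta,p^\eta)$ in place of $(x,p)$, for $\mathcal F$-almost every $t\in K$. Use (7) and Fatou's lemma on $K$, and the lower bound $-B$ outside $K$, to obtain
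$$\sup_{M'\in\mathcal M^{\rm tedi}}\mathrm{EU}(M')\ge\int_K u_0(x^\eta(t),p^\eta(t);t)\,d\mathcal F-B\varepsilon.$$
As $\eta\downarrow0$, bounded convergence on $K$ replaces $(x^\eta,p^\eta)$ by $(x,p)$. By IR we have $p_i\le P$, so Assumption 1 gives $u_0(x(t),p(t);t)\le B$ everywhere. The supremum is therefore at least $\mathrm{EU}(M)-2B\varepsilon$. Let $\varepsilon\downarrow0$ and take the supremum over $M$. The opposite inequality is the first paragraph of Appendix B.2. ∎
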